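\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\LK}{\mathfrak{L}_K}
\newcommand{\LC}{\mathfrak{L}_C}
\newcommand{\Kd}{\widehat{K}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\op}{\mathit{op}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\mv}{\mathit{mv}}
\newcommand{\st}{\mathit{st}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Honest Email Exchanges about Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study email exchanges in which the content of an email is an epistemic formula about other emails. An agent may send to others only what he knows, and may privately record any true fact. Since knowledge is evaluated over all legal exchanges, this requirement is circular. We show that if agents remember only the set of their emails, as in the framework of Sietsma and Apt, then it has no solution, already for two agents. If an exchange is instead a sequence of emails, with repetitions allowed and the order remembered, then it has exactly one solution, and legality, truth and validity are decidable. In these results formulas may nest knowledge and negation arbitrarily, but do not use common knowledge. We then evaluate on this solution queries in which common knowledge occurs positively. They are decidable when blind carbon copies (BCC) are forbidden and, for three or more agents, undecidable when they are allowed.
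\end{abstract}

\section{Introduction}

\subsection{Motivation}

Much of what people write in emails concerns other emails: who has seen a message, who is still unaware of it, and who knows that this is so. Sietsma and Apt \cite{SA13} gave an epistemic semantics to exchanges with forwards and BCC, determined when an email becomes common knowledge, and showed that BCC cannot be simulated by ordinary messages. In their framework the contents of emails are uninterpreted notes. They observe that their results depend on this, and propose to study emails that carry formulas. They also ask how their semantics, in which an exchange is a set of emails, compares with one based on sequences.

Once emails carry formulas, the first question is whether there is a semantics at all. An exchange is legal if every email in it was justified when it was sent. Whether it was justified depends on what the agents knew, and knowledge is defined by quantifying over the legal exchanges. No obvious induction breaks this circle. An agent has no clock, so he considers possible exchanges that are longer than the actual one and contain more complex formulas.

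\begin{example}\label{exa:story}
Nora and Omar keep private memos, in which they record only true facts. Let $q$ be a memo of Nora with a trivial content, and let $m$ be a memo of Omar that reads ``if $q$ has been filed, then Nora knows that I know this''. The following happens.
\begin{itemize}
\item Nora files $q$.
\item Omar finds out, and records, that at least one of $q$ and $m$ has been filed.
\item Nora finds out, and records, that Omar has made this record and has not filed $m$.
\end{itemize}
May Omar now file $m$?
\end{example}

None of these memos refers to itself. Still, we shall see that if Omar does not remember the order of his memos, then he may file $m$ exactly when he may not. One could expect that remembering the order only postpones the trouble to a more elaborate example. Our main result is that it removes the trouble altogether.

\subsection{Contributions and plan of the paper}

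In Section~\ref{sec:prelim} we extend the emails of \cite{SA13} by contents, which are formulas with arbitrarily nested knowledge and negation, but without common knowledge. Besides emails to others there are \emph{memos}, by which an agent privately records a true fact that he has found out. Memos stand for the sources of information outside the email system. In Section~\ref{sec:semantics} we state the circular requirement and call its solutions \emph{honest}.

In Section~\ref{sec:paradox} we prove that the semantics based on sets has no honest solution when there are at least two agents. With three agents and common knowledge in the contents, this remains so even if the agents have no outside sources.

Section~\ref{sec:main} presents the Main Theorem. The semantics based on sequences, in which a message may be sent repeatedly, has exactly one honest solution. In it legality is decidable, and so are truth and validity of formulas without common knowledge. The proof occupies Section~\ref{sec:proof} and relies on the availability of memos.

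In Section~\ref{sec:bcc} we turn to queries in which common knowledge occurs positively. Their truth is decidable without BCC, and undecidable with BCC and at least three agents. It is suggested in \cite{SA13} that BCC resists simulation only because notes are uninterpreted. In our setting contents have the opposite effect: no computable translation between such queries eliminates BCC.

\subsection{Related work}

Our requirement is a knowledge-based program in the sense of \cite{FHMV97}. Such programs may have no implementation, one, or many. Uniqueness is guaranteed in the presence of a global clock, and more generally when the witnesses for an agent's ignorance can be found in the part of the system already constructed. Honest messages with epistemic content were studied in \cite{FHV92} for communication in synchronous rounds. Semantics by approximation for programs outside these classes were proposed in \cite{HHR04,KMR23}.

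The closest earlier work is that of Knight, Maubert and Schwarzentruber \cite{KMS19}. They identified the same circularity for announcements that are broadcast and read with a delay, and resolved it when the initial model is a finite tree and when the announcements are existential formulas. The logics of \cite{BDF22,BDL25} avoid the circle by assuming that an agent does not imagine announcements he has not received. We keep the standard notion of knowledge and put no restriction on the nesting or polarity of knowledge in the contents. Our communication model differs from that of \cite{KMS19}, so we do not settle their general case.

Several ingredients have known ancestors. That contingent facts can produce a liar sentence was stressed by Kripke \cite{Kri75}. Our reduction formulas follow the pattern of \cite{BMS98}. Hales \cite{Hal13} eliminated a quantifier over all epistemic actions by synthesizing a suitable action. We also use synthesis, but here the quantifier is hidden in the knowledge operator, and it ranges over the very emails whose legality is being defined. Finally, van der Meyden \cite{Mey98} proved common knowledge undecidable under perfect recall by encoding computations in paths of indistinguishable histories. There the encoding is enforced by an environment given as input. Here the system is fixed and the encoding is enforced by contents and BCC.

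\section{Preliminaries}\label{sec:prelim}

\subsection{Messages and formulas}

Let $\Ag=\{1,\dots,n\}$ be the set of agents. We define \bfe{messages} and the formulas of the language $\LK$ simultaneously:
\begin{align*}
m &::= s(i,\,l{:}\varphi,\,G)\ \mid\ f(i,\,l{:}\varphi.m,\,G),\\
\varphi &::= \top\mid m\mid i\blacktriangleleft m\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Kd_i\varphi .
\end{align*}
Here $i\in\Ag$ is the sender, $\emptyset\ne G\subseteq\Ag$ is the set of regular recipients, $l\in\mathbb N$ is the \bfe{subject} and $\varphi$ is the \bfe{content}. The second form is a forward of $m$. For either form we write $S(\cdot)=\{i\}$ and $R(\cdot)=G$. Subjects only serve to tell messages apart, and we usually omit them. A message $s(i,\varphi,\{i\})$ is a \bfe{memo} of $i$.

The \bfe{atoms} $m$ and $i\blacktriangleleft m$ state that $m$ has been sent, and that $i$ was involved in sending or receiving it. The formula $\Kd_i\varphi$ states that $i$ considers $\varphi$ possible, and $K_i\varphi$ abbreviates $\neg\Kd_i\neg\varphi$. The language $\LC$ of \bfe{queries} has in addition the common knowledge operators $C_G$. Unless stated otherwise, a formula is an element of $\LK$.

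\subsection{Emails}

An \bfe{email} $m_B$ consists of a message $m$ and a set $B$ of BCC recipients disjoint from $S(m)\cup R(m)$. For memos we require $B=\emptyset$. We identify $m_\emptyset$ with $m$. In the variant \bfe{without BCC} we require $B=\emptyset$ always. Everything up to the end of Section~\ref{sec:proof} applies to both variants.

Agent $k$ \bfe{sees} $m_B$ if $k\in S(m)\cup R(m)\cup B$. His \bfe{observation} is then $m_B$ if he is the sender, and $m$ otherwise. We write $e\sim_k e'$ if $k$ sees both emails and makes the same observation.

\subsection{States and histories}

As in \cite{SA13}, a \bfe{state} is a finite set of emails containing at most one email for each message. A \bfe{history} is a finite sequence of emails, in which repetitions are allowed. The empty history is $\varepsilon$.

The \bfe{view} of $k$ is the set of his observations in the case of a state, and the sequence of his observations in the case of a history. We write $h\sim_k h'$ if the views of $k$ coincide, and $\sim_G$ for the transitive closure of $\bigcup_{k\in G}\sim_k$. A sequence is \bfe{hidden from} $k$ if $k$ sees none of its elements.

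\section{Epistemic semantics and honesty}\label{sec:semantics}

Let $\mathcal H$ be a set of histories or a set of states, and restrict the relations $\sim_k$ to $\mathcal H$. Truth at $h\in\mathcal H$ is defined by the usual Boolean clauses and
\[
\begin{array}{lcl}
h\models m&\text{iff}&\text{some $m_B$ occurs in $h$},\\
h\models i\blacktriangleleft m&\text{iff}&\text{some $m_B$ seen by $i$ occurs in $h$},\\
h\models\Kd_k\varphi&\text{iff}&x\models\varphi\text{ for some $x\in\mathcal H$ with }x\sim_k h,\\
h\models C_G\varphi&\text{iff}&x\models\varphi\text{ for all $x\in\mathcal H$ with }x\sim_G h.
\end{array}
\]
Every message has a \bfe{precondition}:
\begin{align*}
\pre(s(i,\varphi,\{i\}))&:=\varphi,\\
\pre(s(i,\varphi,G))&:=K_i\varphi\qquad\text{for }G\neq\{i\},\\
\pre(f(i,\varphi.m,G))&:=i\blacktriangleleft m\wedge K_i\varphi .
\end{align*}
We put $\pre(m_B):=\pre(m)$. So an agent tells others only what he knows and forwards only what he has, while a memo may record any truth. These conditions replace the legality conditions of \cite{SA13}, and memos replace the notes that the agents hold there initially.

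A set $\mathcal H$ of histories is \bfe{honest} if $\varepsilon\in\mathcal H$ and, for all histories $h$ and emails $e$,
\[
he\in\mathcal H\quad\text{iff}\quad h\in\mathcal H\text{ and }h\models\pre(e).
\]
A set $\mathcal H$ of states is \bfe{honest} if $\emptyset\in\mathcal H$, and a non-empty state $E$ belongs to $\mathcal H$ iff for some $e\in E$ we have $E\setminus\{e\}\in\mathcal H$ and $E\setminus\{e\}\models\pre(e)$. In both definitions truth is evaluated in $\mathcal H$ itself.

Every member of an honest set of states has a \bfe{justifying order}. This is an enumeration in which each initial segment belongs to $\mathcal H$ and satisfies the precondition of the next email.

\section{A paradox for states}\label{sec:paradox}

\begin{theorem}\label{thm:paradox}
\mbox{}
\begin{enumerate}[(i)]
\item If $n\ge2$, then there is no honest set of states.
\item Change the precondition of $s(i,\varphi,\{i\})$ to $K_i\varphi$, and allow $C_{\Ag}$ in the contents. If $n\geq3$, then there is again no honest set of states.
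\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\mathcal H$ is honest.

$(i)$ We formalize Example~\ref{exa:story} by the memos
\[
\begin{array}{ll}
q:=s(1,\top,\{1\}),& m:=s(2,\ q\to K_1K_2q,\ \{2\}),\\
a:=s(2,\ q\vee m,\ \{2\}),\quad& b:=s(1,\ a\wedge\neg m,\ \{1\}).
\end{array}
\]
The states $E:=\{q,a,b\}$ and $E':=\{m,a\}$ belong to $\mathcal H$, as the displayed orders show.

Suppose that $E\models K_1K_2q$. Then $E\cup\{m\}\in\mathcal H$. But $E\sim_1E\cup\{m\}\sim_2E'$ and $E'\not\models q$, a contradiction.

So there is $V\sim_1E$ with $V\not\models K_2q$. It contains $q$ and $b$. In a justifying order of $V$ the memo $a$ precedes $b$, and $m$ does not. Hence $q$ precedes $a$. If $m\notin V$, then every $W\sim_2V$ contains $a$ but not $m$, and therefore contains $q$. This contradicts the choice of $V$, so $m$ occurs in $V$ after $b$. The initial segment $V_0$ that precedes $m$ satisfies $q$ and the content of $m$, so $V_0\models K_1K_2q$. Since $\{q,b\}\subseteq V_0\subseteq V$, we have $V_0\sim_1E$. Thus $E\models K_1K_2q$, again a contradiction.

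$(ii)$ Let
\[
\begin{array}{ll}
z:=s(1,\top,\{1\}),& q:=s(1,\neg z,\{1\}),\\
m:=s(1,\ z\to\chi,\ \{2\}),\quad& a:=s(1,\ z\wedge(q\leftrightarrow\neg m),\ \Ag),
\end{array}
\]
where $\chi:=C_{\Ag}(q\to K_2q)$. Agent 1 knows each of these contents whenever it is true. So $E:=\{q,z,a\}$ and $E':=\{m,z,a\}$ belong to $\mathcal H$. If $E\models\chi$, then $E\cup\{m\}\in\mathcal H$, and $E\sim_3E\cup\{m\}\sim_2E'$ refutes $\chi$.

So some $V\sim_{\Ag}E$ satisfies $q\wedge\neg K_2q$. Call $m'_B$ public if $S(m')\cup R(m')=\Ag$. Each $\sim_k$ preserves the public emails, so $a$ is the only public email of $V$. As in $(i)$, $V$ must contain some $m_B$. In a justifying order $q$ precedes $z$, which precedes $a$. So $m_B$ comes after $a$, and the initial segment $V_0$ that precedes $m_B$ satisfies $\chi$.

It remains to show $V_0\sim_{\Ag}V$, since this gives $E\models\chi$. Let $U\supseteq V_0$ and $U\cup\{m'_{B'}\}$ be consecutive initial segments, and take $k\notin S(m')\cup R(m')$ and $j\notin S(m')\cup\{k\}$. Then $U\cup\{m'_{B'}\}\sim_jU\cup\{m'_{B'\setminus\{k\}}\}\sim_kU$, and the middle state belongs to $\mathcal H$.
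\end{proof}

\section{Honest histories}\label{sec:main}

For histories the answer is the opposite one.

\begin{theorem}[Main Theorem]
For every $n$, both with and without BCC, the following hold.
\begin{enumerate}[(i)]
\item There is exactly one honest set of histories. We call its elements \bfe{legal}.
\item It is decidable whether a history is legal, whether a formula of $\LK$ is true at a legal history, and whether a formula of $\LK$ is true at all legal histories.
\end{enumerate}
\end{theorem}

\begin{example}
Return to the memos of Theorem~\ref{thm:paradox}$(i)$. In each legal history $x\sim_1qab$, the memo $a$ occurs before any occurrence of $m$. Agent 2 remembers this, so $x\models K_2q$. Hence $qab\models K_1K_2q$, and $qabm$ is legal. Omar may file $m$, and doing so does not make him forget why he knew $q$.
\end{example}

The idea of the proof is that emails hidden from an agent matter to a formula $\varphi$ only through their effect, and that this effect can be reproduced by boundedly many emails whose preconditions are simpler than $\varphi$. For this to work, an atom has to count as more complex than all formulas over the atoms of its precondition. So we measure formulas by ordinals below $\omega^2$.

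This will give uniqueness and the algorithm. For existence we need a structure in which to carry out the argument before we know that an honest set exists. We therefore work in a wider class of models, one of which can be constructed without circularity.

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Depth and models}

The \bfe{rank} $\rk(m)$ is one more than the largest rank of a message in an atom of $\pre(m)$, and is $1$ if there is no such atom. An atom has the rank of its message. The \bfe{depth} of a formula is the ordinal given by
\begin{gather*}
\delta(\top):=0,\qquad\delta(m):=\delta(i\blacktriangleleft m):=\omega\cdot\rk(m),\qquad\delta(\neg\varphi):=\delta(\varphi),\\
\delta(\varphi\wedge\psi):=\max(\delta(\varphi),\delta(\psi)),\qquad\delta(\Kd_k\varphi):=\delta(\varphi)+1 .
\end{gather*}
Note that $\delta(\pre(m))<\omega\cdot\rk(m)$.

Consider a structure consisting of \bfe{tokens} and \bfe{runs}, as follows. Each token $c$ has a message and a set $D(c)$ of runs, called its \bfe{guard}. Some tokens are designated as \bfe{genuine}. If $c$ has the message $m$ and $m_B$ is an email, then $c_B$ is an \bfe{event}, called a \bfe{copy} of $m_B$. Runs are finite sequences of events: $\varepsilon$ is a run, and $hc_B$ is a run iff $h\in D(c)$.

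Agents see events as they see the corresponding emails, but they observe the token in place of the message. This defines $\sim_k$ on events and runs. Truth is defined as in Section~\ref{sec:semantics}, except that only events with genuine tokens make atoms true.

A genuine token $c$ with the message $m$ is \bfe{faithful} if for all $h\in D(c)$, agents $k$ and formulas $\varphi$,
\begin{equation}\label{eq:faithful}
h\models\Kd_k(\pre(m)\wedge\varphi)\quad\text{iff}\quad x\models\varphi\text{ for some $x\in D(c)$ with }x\sim_kh .
\end{equation}
An event or a sequence of events is faithful if its tokens are. The structure is a \bfe{model} if it meets two conditions.
\begin{description}
\item[M1] If $c$ is genuine and has the message $m$, then $\pre(m)$ holds throughout $D(c)$.
\item[M2] For every message $m$ and finite set $W$ of runs satisfying $\pre(m)$, there is a faithful token $c$ with the message $m$ and $W\subseteq D(c)$.
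\end{description}

\begin{lemma}\label{lem:model}
Every honest set of histories is a model in which all tokens are faithful. Moreover, a model exists.
\end{lemma}

\begin{proof}
Given an honest set, take the messages as tokens, all genuine, and let $D(m)$ consist of the members that satisfy $\pre(m)$.

For the second claim, generate tokens and runs together. The sequence $\varepsilon$ is a run. If $m$ is a message and $D$ is a countable set of runs, then $(m,D)$ is a token with the message $m$ and the guard $D$, and $h\,(m,D)_B$ is a run for all $h\in D$ and all emails $m_B$. This process closes after $\omega_1$ stages. It determines the relations $\sim_k$ without any reference to truth.

Now declare $(m,D)$ genuine iff $\pre(m)$ holds throughout $D$. This is a definition by recursion on $\rk(m)$, since $\pre(m)$ has only atoms of smaller rank. It ensures \textbf{M1}.

For \textbf{M2}, close $W$ under the following operation: given a member $h$ with $h\models\Kd_k(\pre(m)\wedge\varphi)$, add one run $x\sim_kh$ satisfying $\pre(m)\wedge\varphi$. There are countably many formulas, so the closure $D$ is countable. The token $(m,D)$ is faithful.
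\end{proof}

\subsection{Hidden continuations}

Let $y$ be a history. We write $\dia y\varphi$ for any formula that has the following two properties in every model.
\begin{itemize}
\item If $\hat y$ is a faithful copy of $y$ and $h\hat y$ is a run, then $h\models\dia y\varphi$ iff $h\hat y\models\varphi$.
\item If $h\models\dia y\varphi$, then such a copy $\hat y$ exists.
\end{itemize}
Any two such formulas are equivalent in all models. We can take $\varphi$ for $\dia\varepsilon\varphi$ and $\dia e\dia y\varphi$ for $\dia{ey}\varphi$. The core of the proof is the following statement.

\begin{proposition}\label{prop:elim}
For every formula $\varphi$ one can compute a finite set $Y(\varphi)$ of histories, and for each $y\in Y(\varphi)$ a formula $\dia y\varphi$ of depth at most $\delta(\varphi)$, such that the following holds in every model. If a run $hu$ satisfies $\varphi$, then $h\models\dia y\varphi$ for some $y\in Y(\varphi)$ that is hidden from every agent from whom $u$ is hidden.
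\end{proposition}

When the proposition holds for $\rho$, we define
\[
F_k\rho:=\bigvee\{\dia y\rho\mid y\in Y(\rho)\text{ is hidden from }k\}.
\]
Then $\delta(F_k\rho)\le\delta(\rho)$, and $h\models F_k\rho$ iff $\rho$ holds at some run $hu$ with $u$ hidden from $k$. In particular $\rho$ implies $F_k\rho$, and $\Kd_kF_k\rho$ is equivalent to $\Kd_k\rho$.

Suppose that $k$ sees $c_B$. The runs that $k$ cannot distinguish from $hc_B$ are those of the form $xc_{B'}u$, where $x\sim_kh$, $c_{B'}\sim_kc_B$ and $u$ is hidden from $k$. Therefore
\begin{equation}\label{eq:last}
hc_B\models\Kd_k\rho\quad\text{iff}\quad
\begin{array}[t]{l}
xc_{B'}\models F_k\rho\text{ for some }x\in D(c)\text{ and }B'\\
\text{with }x\sim_kh\text{ and }c_{B'}\sim_kc_B .
\end{array}
\end{equation}

We prove Proposition~\ref{prop:elim} by induction on depth. So until the end of Subsection~\ref{sub:replay} we fix $\alpha<\omega^2$ and assume it for all formulas of depth less than $\alpha$. Call an email $m_B$ \bfe{light} if $\omega\cdot\rk(m)\le\alpha$, or if $m$ is a memo whose content has depth less than $\alpha$.

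\begin{lemma}\label{lem:reduce}
Given an email $e$ and a formula $\varphi$ with $\delta(\varphi)\le\alpha$, one can compute $\dia e\varphi$. If $e$ is light, it can be chosen of depth at most $\alpha$.
\end{lemma}

\begin{proof}
Define $\varphi^e$ by recursion on depth and then on length. The operation commutes with the Boolean connectives and fixes $\top$. It sends an atom to $\top$ if $e$ makes the atom true, and fixes it otherwise. It fixes $\Kd_k\rho$ if $k$ does not see $e$. If $k$ sees $e$, then
\begin{equation}\label{eq:reduce}
(\Kd_k\rho)^e:=\Kd_k\Big(\pre(e)\wedge\bigvee_{e'\sim_ke}(F_k\rho)^{e'}\Big).
\end{equation}
By induction, using \eqref{eq:last} and \eqref{eq:faithful}, for every run $h\hat e$ that ends with a faithful copy of $e$ we have $h\hat e\models\varphi$ iff $h\models\varphi^e$. So by \textbf{M1} and \textbf{M2} we can take $\pre(e)\wedge\varphi^e$ for $\dia e\varphi$.

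Let $e=m_B$ and suppose that $\lambda:=\omega\cdot\rk(m)\le\alpha$. Since $\lambda$ is a limit ordinal above $\delta(\pre(e))$, the same induction shows that $\delta(\varphi^e)<\lambda$ or $\delta(\varphi^e)\le\delta(\varphi)$. This gives the bound.

Suppose that $e$ is a memo of $k$ with a content of depth less than $\alpha$. Then \eqref{eq:reduce} is used only for this $k$. By induction, for $\delta(\rho)<\alpha$ the formula $(\Kd_k\rho)^e$ is built from formulas of depth less than $\alpha$ by Boolean connectives and $\Kd_k$. In one-agent S5 every formula is effectively equivalent to one without nested modalities. So $(\Kd_k\rho)^e$ can be rewritten with depth at most $\alpha$, and then so can $\pre(e)\wedge\varphi^e$.
\end{proof}

\subsection{Families of runs}

To preserve what an agent considers possible we have to modify a run together with its witnesses. By a \bfe{tree} we mean a finite undirected tree whose edges are labelled by agents. A \bfe{family} $y$ on a tree assigns to each node $\nu$ a finite sequence $y(\nu)$ of events, so that the sequences at the two ends of a $k$-edge give $k$ the same view. Families are concatenated node by node. A \bfe{placement} is a family of runs.

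A \bfe{step} is a family whose non-empty members are single events with one and the same token, and whose support is connected by edges labelled with agents who see these events. The \emph{support} is the set of nodes with non-empty members.

Let $T$ be a subtree of $T'$. A family $g$ on $T'$ is \bfe{tight over} $T$ if for each node $\mu\notin T$ the sequence $g(\mu)$ is empty or ends with an event seen by the agent who labels the first edge on the path from $\mu$ to $T$. If $g$ is tight over a subtree on which it is tight over $T$, then $g$ is tight over $T$.

\begin{lemma}\label{lem:cut}
Let $g$ be a family on $T'$ and let $T$ be a subtree.
\begin{enumerate}[(i)]
\item Every factorization $g=fy$ into families on $T$ extends to one on $T'$ in which $f$ is tight over $T$.
\item If $g$ is tight over $T$, then every factorization $g=fq$ on $T$ into a family $f$ and a step $q$ extends to such a factorization on $T'$.
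\item Every family is a concatenation of steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Work outwards from $T$. Let $\mu$ be joined by a $k$-edge to a node $\nu$ already treated. For $(i)$, let $f(\mu)$ be the shortest prefix of $g(\mu)$ that gives $k$ the same view as $f(\nu)$. For $(ii)$, if $k$ sees the event $q(\nu)$, then by tightness he makes the same observation of the last event of $g(\mu)$, and we take this event for $q(\mu)$. Otherwise we let $q(\mu)$ be empty.

For $(iii)$, let $T$ be a single node with a non-empty sequence. By $(i)$ and $(ii)$ we can write $g=fqy$, where $q$ is a step that contains the last event of this sequence. Now use induction on the total length.
\end{proof}

\subsection{Repair and replay}\label{sub:replay}

Call a set $\Phi$ of formulas \bfe{closed} if it is closed under subformulas, contains $\pre(m)$ along with each atom about $m$, and contains $F_k\rho$ along with $\Kd_k\rho$. Each of these operations lowers the depth, or keeps it and shortens the formula. So by K\"onig's lemma every finite set of formulas of depth at most $\alpha$ has a finite, computable closure, again of depth at most $\alpha$.

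Fix a model and a finite closed set $\Phi$ of formulas of depth at most $\alpha$. Let $\Phi_r$ consist of those members whose atoms all have rank at most $r$. List the formulas of the form $\Kd_k\rho$ in $\Phi$, in order of non-decreasing depth, as
\[
\gamma_1=\Kd_{k_1}\rho_1,\quad\dots,\quad\gamma_M=\Kd_{k_M}\rho_M .
\]
Those in $\Phi_r$ form an initial segment. Both $\rho_t$ and $F_{k_t}\rho_t$ are Boolean combinations of $\top$, atoms of $\Phi$ and formulas $\gamma_s$ with $s<t$.

Let $\tau_t$ be the memo of $k_t$ with the content $\neg F_{k_t}\rho_t$ and with a subject that is not used in the atoms of $\Phi$. It is light and changes no atom of $\Phi$. An event in a run is a \bfe{correction} if, for some $t$, it is a faithful copy of $\tau_t$ that changes $\gamma_t$ from true to false and leaves the truth values of $\gamma_1,\dots,\gamma_{t-1}$ unchanged. A correction lexicographically decreases the vector of truth values of $\gamma_1,\dots,\gamma_M$. So a run has fewer than $2^M$ consecutive corrections.

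We say that two placements \bfe{agree} on a set of formulas if they give them the same truth values at each node under consideration. The first lemma shows that corrections can turn agreement on atoms into agreement on knowledge.

\begin{lemma}[Repair]\label{lem:repair}
Let $r\geq0$. Every placement $g$ on $T$ extends to a tree $T'$ with $|T'|\le(M+1)^M|T|$ in such a way that the following holds. If a placement $g'$ on $T'$ agrees with $g$ on the atoms of $\Phi_r$, then there is a family $z$ of corrections on $T$ such that $g'z$ is a placement that agrees with $g$ on $\Phi_r$. Moreover, $z(\nu)$ is hidden from $k$ whenever $g'(\nu)\sim_kg(\nu)$.
\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_J$ be the listed formulas that belong to $\Phi_r$, and put $T_J:=T$. Obtain $T_{t-1}$ from $T_t$ as follows. For each node $\nu$ of $T_t$ and each $s\leq J$ with $g(\nu)\models\gamma_s$, attach to $\nu$ by a $k_s$-edge a new node $\mu$, and choose $g(\mu)\sim_{k_s}g(\nu)$ satisfying $\rho_s$. We call $\mu$ a witness for $\gamma_s$ at $\nu$. Put $T':=T_0$.

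Starting with $g_0:=g'$, we construct placements $g_t$ on $T_t$ that agree with $g$ on the atoms of $\Phi_r$ and on $\gamma_1,\dots,\gamma_t$. Suppose that $g_{t-1}$ is given, and write $k:=k_t$ and $\theta:=\neg F_k\rho_t$. On $T_{t-1}$ the placements $g_{t-1}$ and $g$ also agree on $\theta$ and on $\rho_1,\dots,\rho_t$. So if $\nu\in T_t$ and $g(\nu)\models\gamma_t$, the witness shows that $g_{t-1}(\nu)\models\gamma_t$.

Let $U$ be the set of $\nu\in T_t$ such that $\gamma_t$ is true at $g_{t-1}(\nu)$ and false at $g(\nu)$. It is closed under the $k$-edges of $T_t$. For $\nu\in U$ the formula $\theta$ holds throughout the $\sim_k$-class of $g(\nu)$. So it holds under $g_{t-1}$ at $\nu$ and at its $k$-neighbours in $T_{t-1}$. By \textbf{M2} there is a faithful token $c$ for $\tau_t$ whose guard contains the runs $g_{t-1}(\nu)$ for $\nu\in U$. Append it to these runs, and let $g_t$ be the result. Only $k$ sees the new event, so $g_t$ is a placement on $T_t$.

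Let $\nu\in U$ and $h:=g_{t-1}(\nu)$. We prove by induction on $s\le t$ that $hc\models\gamma_s$ iff $g(\nu)\models\gamma_s$. If $k_s\ne k$, then $s<t$ and $hc\sim_{k_s}h$, so this is clear. Let $k_s=k$.

Take any $x\in D(c)$ with $x\sim_kh$. For $s'<s$, the formula $\gamma_{s'}$ has the same truth value at $x$ and at $xc$. For $k_{s'}\ne k$ this holds because $x\sim_{k_{s'}}xc$. For $k_{s'}=k$ it holds because $\gamma_{s'}$ has the same value at $h$ and at $hc$, by the induction hypothesis. Hence $F_k\rho_s$ has the same value at $x$ and at $xc$. Now \eqref{eq:last} and \eqref{eq:faithful} give
\[
hc\models\gamma_s\quad\text{iff}\quad h\models\Kd_k(\theta\wedge F_k\rho_s).
\]
For $s=t$ the right-hand side is false, as required. Let $s<t$. If $g(\nu)\models\gamma_s$, then the witness for $\gamma_s$ at $\nu$ satisfies $\theta\wedge\rho_s$ under $g_{t-1}$, so the right-hand side is true. Otherwise $h\not\models\Kd_k\rho_s$, so it is false.

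Thus $g_t$ is as desired and the appended events are corrections. If $g'(\nu)\sim_kg(\nu)$, then by induction $\nu$ never belongs to $U$ at a stage $t$ with $k_t=k$, which proves the last claim.
\end{proof}

The next lemma provides the agreement on atoms. To make an atom true we have to send its message, whose precondition may require knowledge about atoms of smaller rank. So the proof is by induction on the rank.

\begin{lemma}[Replay]\label{lem:replay}
Let $r\ge0$ and let $f$ and $fy$ be placements on $T$. Then $f$ extends to a placement $f^+$ on a tree $T^+$, tight over $T$, with the following property. For each placement $f'$ on $T^+$ that agrees with $f^+$ on the atoms of $\Phi_r$, there is a family $y'$ on $T$ such that:
\begin{enumerate}[(i)]
\item $f'y'$ is a placement on $T$ that agrees with $fy$ on $\Phi_r$;
\item if $y(\nu)$ is hidden from $k$ and $f'(\nu)\sim_kf(\nu)$, then $y'(\nu)$ is hidden from $k$;
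\item $y'(\nu)$ consists of corrections and \bfe{replays}, where the replays are faithful copies of the emails underlying distinct genuine events of $y(\nu)$ whose messages have an atom in $\Phi_r$;
\item without BCC, a replayed event is the first genuine event with its message in $f(\nu)y(\nu)$.
\end{enumerate}
Both $|T^+|$ and the number of replays at a node are bounded by a computable function of $\Phi$, $r$ and $|T|$.
\end{lemma}

\begin{proof}
Extend $g:=fy$ to the tree $T'$ of Lemma~\ref{lem:repair}. By Lemma~\ref{lem:cut}$(i)$ extend $f$ and $y$ to $T'$, with $f$ tight over $T$. It suffices to continue $f'$ on $T'$ to a placement that agrees with $g$ on the atoms of $\Phi_r$, while respecting $(ii)$--$(iv)$. Lemma~\ref{lem:repair} then does the rest. For $r=0$ there are no such atoms, so we take $T^+:=T'$ and the empty continuation.

Let $r>0$. Write $y$ as a concatenation of steps on $T'$. Call a step \emph{critical} if at some node it changes the truth value of an atom of $\Phi$ of rank $r$. Atoms never change from true to false, so the number $N$ of critical steps is at most $|T'|\cdot|\Phi|$. Write
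\[
y=y_0\,q_1\,y_1\cdots q_N\,y_N ,
\]
where $q_1,\dots,q_N$ are the critical steps. We keep these names for their extensions to larger trees.

\emph{Backward pass.} Put $U_{N+1}:=T'$ and $g_N:=g$. For $j=N,\dots,0$, suppose that $g_j$ is a placement on $U_{j+1}$ whose restriction to $T'$ is $fy_0\cdots q_jy_j$. By Lemma~\ref{lem:cut}$(i)$ we have $g_j=f_jy_j$ on $U_{j+1}$, with $f_j$ tight over $T'$. Apply the induction hypothesis for $r-1$ to $f_j$ and $y_j$. It yields an extension $f_j^+$ to a tree $U_j$, which is again tight over $T'$. If $j>0$, then by Lemma~\ref{lem:cut}$(ii)$ we have $f_j^+=g_{j-1}q_j$ on $U_j$, and this defines $g_{j-1}$. Finally put $T^+:=U_0$ and $f^+:=f_0^+$.

\emph{Forward pass.} Suppose that we have a placement on $U_j$ that agrees with $f_j^+$ on the atoms of $\Phi_{r-1}$. For $j=0$ this is $f'$. The induction hypothesis continues it to a placement $g'_j$ on $U_{j+1}$ that agrees with $g_j$ on $\Phi_{r-1}$.

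If $j<N$, let $m$ be the message of $q_{j+1}$. Its token is genuine, $\rk(m)=r$ and $\pre(m)\in\Phi_{r-1}$. By \textbf{M1}, $\pre(m)$ holds on the support of $q_{j+1}$ under $g_j$, and hence under $g'_j$. By \textbf{M2} we can replace the token of $q_{j+1}$ by a faithful one with the same message, so that the resulting step can be appended to $g'_j$. This step changes no atom of smaller rank. So we obtain a placement on $U_{j+1}$ that agrees with $f_{j+1}^+=g_jq_{j+1}$ on the atoms of $\Phi_{r-1}$, and the pass goes on.

At the end $g'_N$ agrees with $g$ on $\Phi_{r-1}$. It also agrees with $g$ on the atoms of $\Phi$ of rank $r$. Indeed, on $T'$ these atoms agree at the start. On one side they are changed only by the critical steps, and on the other only by the replays of these steps.

Item $(iii)$ is clear. Under the hypothesis of $(ii)$, the two runs at $\nu$ remain $\sim_k$-related at every stage, so nothing seen by $k$ is ever appended there.

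For $(iv)$, consider a critical step with the message $m$. Without BCC it is the first genuine event with the message $m$ at any node where it changes an atom. Its support is connected by edges labelled with members of $S(m)\cup R(m)$, and these agents see all events with the message $m$. So it is the first such event at every node of its support. The other replays are covered by the induction hypothesis.

Finally, the induction hypothesis is used at most $|T'|\cdot|\Phi|+1$ times, and $|T'|\le(M+1)^M|T|$. This gives the computable bounds by recursion on $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elim}]
Let $\delta(\varphi)=\alpha$, let $\Phi$ be the closure of $\{\varphi\}$, and take $r$ with $\Phi_r=\Phi$. Let $L$ be the bound on the number of replays for a tree with one node. Let $Y(\varphi)$ consist of all sequences of length at most $(L+1)2^M$ made of the memos $\tau_t$ and of the emails whose messages have an atom in $\Phi$. These emails are light, so Lemma~\ref{lem:reduce} provides the formulas $\dia y\varphi$ of depth at most $\alpha$.

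Suppose that $hu\models\varphi$. Apply Lemma~\ref{lem:replay} to one node, with $f:=h$, $y:=u$ and $f':=f^+$. We get a faithful sequence $y'$ with $hy'\models\varphi$ that is hidden from every agent from whom $u$ is hidden. It has at most $L$ replays and fewer than $2^M$ consecutive corrections. So it is a copy of an element of $Y(\varphi)$.

The computation of $Y(\varphi)$ makes finitely many recursive calls, all on formulas of smaller depth, so it terminates.
\end{proof}

From now on $F_k\varphi$ and $\dia y\varphi$ are available for all $\varphi$ and $y$, and Lemma~\ref{lem:replay} holds for all finite closed sets.

\subsection{Uniqueness, existence and decidability}

\begin{proof}[Proof of the Main Theorem]
At the empty run all atoms are false, and $\varepsilon\models\Kd_k\rho$ iff $\varepsilon\models F_k\rho$. Since $\delta(F_k\rho)<\delta(\Kd_k\rho)$, truth at $\varepsilon$ is the same in all models and is decidable.

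\emph{Uniqueness and decidability.} Let $\mathcal H$ be honest. By Lemma~\ref{lem:model} it is a model, and in it each history is its own only copy. Thus $h\in\mathcal H$ iff $\varepsilon\models\dia h\top$. This condition is decidable and does not depend on $\mathcal H$. For $h\in\mathcal H$ we have $h\models\varphi$ iff $\varepsilon\models\dia h\varphi$. By Proposition~\ref{prop:elim}, $\varphi$ holds somewhere in $\mathcal H$ iff $\varepsilon\models\dia y\varphi$ for some $y\in Y(\varphi)$. This decides validity as well.

\emph{Existence.} Fix a model, by Lemma~\ref{lem:model}. Let $\mathcal H$ be the set of histories that have a faithful copy which is a run. For $h\in\mathcal H$ all such copies satisfy the same formulas, namely those $\varphi$ for which $\varepsilon\models\dia h\varphi$. Write $h\Vdash\varphi$ for them. By \textbf{M1} and \textbf{M2},
\[
he\in\mathcal H\quad\text{iff}\quad h\in\mathcal H\text{ and }h\Vdash\pre(e).
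\]
So it suffices to show that $\Vdash$ is the truth relation of $\mathcal H$. It satisfies the clauses for atoms and Boolean connectives. It remains to prove that for $h\in\mathcal H$,
\[
h\Vdash\Kd_k\rho\quad\text{iff}\quad u\Vdash\rho\text{ for some $u\in\mathcal H$ with }u\sim_kh .
\]

$(\Leftarrow)$ Regard the pair $h,u$ as a family on a single $k$-edge, with messages as tokens, and split it into steps by Lemma~\ref{lem:cut}$(iii)$. We copy these steps one after the other. At each step the precondition holds at the faithful runs built so far, on the support of the step. So \textbf{M2} provides a common faithful token. This yields faithful copies of $h$ and $u$ that are $\sim_k$-related, whence $h\Vdash\Kd_k\rho$.

$(\Rightarrow)$ We use induction on the length of $h$, for all $\rho$ at once. Note first that if $x\Vdash F_k\rho$, then by the definition of $F_k$ there is a history $y$ hidden from $k$ with $xy\in\mathcal H$ and $xy\Vdash\rho$. This settles the case $h=\varepsilon$.

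Let $h=h_0e$. If $k$ does not see $e$, then $h_0\Vdash\Kd_k\rho$ and the induction hypothesis applies. Otherwise \eqref{eq:reduce} gives $h_0\Vdash\Kd_k\dia{e'}F_k\rho$ for some $e'\sim_ke$. By the induction hypothesis there is $u_0\sim_kh_0$ with $u_0e'\in\mathcal H$ and $u_0e'\Vdash F_k\rho$. Hence $u_0e'y\Vdash\rho$ for some $y$ hidden from $k$, and $u_0e'y\sim_kh$.
\end{proof}

\section{Analysis of BCC}\label{sec:bcc}

The Main Theorem fixes the legal histories, and with them the meaning of every query in $\LC$. Call a query \bfe{positive} if it is built from formulas of $\LK$ by $\wedge$, $\vee$ and the operators $C_G$. Note that $K_i$ is equivalent to $C_{\{i\}}$, and that the formulas of $\LK$ used here may contain negations.

\begin{theorem}\label{thm:bcc}
Consider the problem whether a given positive query is true at a given legal history.
\begin{enumerate}[(i)]
\item Without BCC it is decidable.
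\item With BCC it is undecidable for every $n\geq3$. This holds already for queries $K_3(\iota\to C_{\{1,2\}}\neg m)$ in which $\iota$, and all contents in the query and the history, are propositional.
\end{enumerate}
\end{theorem}

\begin{corollary}
For $n\ge3$, no computable map sends pairs of a legal history and a positive query with BCC to such pairs without BCC while preserving truth.
\end{corollary}

The dividing line is item $(iv)$ of Lemma~\ref{lem:replay}. Without BCC only the first occurrence of a message can change an atom. With BCC any occurrence can, and the regular recipients cannot tell which one did.

\begin{proof}[Proof of Theorem~\ref{thm:bcc}$(i)$]
We work in the model of legal histories. Let $\Psi\subseteq\LK$ be finite. Apply Lemma~\ref{lem:replay} to its closure $\Phi$, with $f':=f^+$. By item $(iv)$ there are at most $|\Phi|$ replays at each node, however large the tree is. So we can compute a finite set $Y$ of histories with the following property. For all placements $f$ and $fy$ on any tree, there is a family $y'$ with values in $Y$ such that $fy'$ is a placement agreeing with $fy$ on $\Psi$, and $y'(\nu)=\varepsilon$ whenever $y(\nu)=\varepsilon$.

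We claim that for each legal $h$ and finite $\Psi$ one can compute a finite set $H$ of legal histories such that the following holds. For every placement $g$ with $g(o)=h$ at some node $o$, there is a placement $g'$ on the same tree that has values in $H$, agrees with $g$ on $\Psi$, and satisfies $g'(o)=h$.

For $h=\varepsilon$, take $f$ empty everywhere and let $H$ be the set of legal members of $Y$. For $h=h_0e$, Lemma~\ref{lem:cut} gives $g=fqy$, where $f(o)=h_0$, $y(o)=\varepsilon$, and $q$ is a step consisting of occurrences of $e$. Replace $y$ by a family $y'$ with values in $Y$, as above. Apply the induction hypothesis to $h_0$ and the finite set
\[
\{\dia w\chi\mid w\in Y\cup eY,\ \chi\in\Psi\cup\{\top\}\},
\]
obtaining a set $H_0$ and a placement $f'$ in place of $f$. Then $f'qy'$ is a placement that agrees with $g$ on $\Psi$. So we can let $H$ be the set of legal members of $H_0(Y\cup eY)$. This proves the claim.

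Now let $\psi$ be a positive query, built from the formulas in $\Psi$. If it is false at $h$, then this is witnessed by a placement on a finite tree, with one path for each operator $C_G$ that is refuted. By the claim the witness can be taken inside $H$. Conversely, a witness inside $H$ refutes $\psi$. So it suffices to evaluate $\psi$ in the finite structure $H$, treating the members of $\Psi$ as atoms whose values are computed by the Main Theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bcc}$(ii)$]
We use deterministic automata with two one-way heads. Such an automaton has an alphabet $\Sigma$, an initial state $p_0$ and an accepting state $p_f\neq p_0$. In a state $p\ne p_f$ the head $\mathit{hd}(p)\in\{1,2\}$ reads its letter $a$ and advances, and the state becomes $\mathit{next}(p,a)$. There is no move from $p_f$, and no move that would take a head off the word. A word is accepted if $p_f$ is reached from $p_0$ with both heads starting on the first letter. Call a word \emph{reduced} if its adjacent letters differ.

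Two heads can check that the input begins with a halting computation of a given Turing machine, by comparing consecutive configurations; this is the standard proof that emptiness is undecidable for such automata (cf.\ \cite{Ros66}). Tagging each letter with the parity of its position, which the automaton ignores, makes these words reduced. So it is undecidable whether a given automaton accepts a reduced word. Since the initial configuration is known, we may assume that if it does, then it accepts one that begins with two given distinct letters $a_0b_0$.

The plan is that repeated emails from 1 to 2 spell out a word. The memos of 2 will mark a configuration on it, and the memos and BCCs of 1 will mark a move.

\emph{The messages.} Let $z:=s(3,\top,\{1,2\})$. The following memos have the content $\neg z$ and distinct subjects.
\begin{itemize}
\item Memos of 1: the brackets $\op_a,\cl_a$ for $a\in\Sigma\cup\{*\}$, and $\mv_{p,a,b}$ for states $p\ne p_f$ and letters $a\ne b$.
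\item Memos of 2: $\st_p$ for each state $p$, and the head markers $x_1,x_2$.
\end{itemize}
For $a\in\Sigma$ let
\[
m_a:=s\Big(1,\ \neg z\wedge\bigwedge_{b\in(\Sigma\cup\{*\})\setminus\{a\}}\neg(\op_b\wedge\neg\cl_b),\ \{2\}\Big),
\]
again with distinct subjects, and let $\beta_a$ be the atom $3\blacktriangleleft m_a$. Agent 1 knows the content of $m_a$ whenever it is true.

Let $P$ consist of the above memos and the atoms $\beta_a$. For distinct $\xi,\eta\in P$ let $o_{\xi,\eta}$ be a memo of 3 with the content $\neg z\wedge\xi\wedge\neg\eta$. None of these atoms changes after $z$ has been sent.

The \emph{chronology} of a history lists the true atoms of $P$ in the order $<$ in which they became true. For a list $\kappa$ of distinct elements of $P$, let $d_\kappa$ state that exactly the members of $\kappa$ are true among $P$, and that $o_{\xi,\eta}$ holds whenever $\xi$ precedes $\eta$ in $\kappa$. A legal history that satisfies $d_\kappa$ has the chronology $\kappa$.

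Call $\kappa$ \emph{correct} if the following holds for some $p,p',a,b$, where $c:=\mathit{hd}(p)$. The list consists of $\mv_{p,a,b}$, $\st_{p'}$, $x_1$, $x_2$, $\beta_a$, $\beta_b$ and the six brackets of $a$, $b$ and $*$. It satisfies
\[
\op_a<\beta_a<\op_b<\cl_a<\beta_b<\cl_b,\qquad\op_*<x_{3-c}<\cl_* ,
\]
and one of the conditions
\[
\begin{array}{lll}
\text{(source)}&p'=p,&\op_a<x_c<\beta_a,\\
\text{(target)}&p'=\mathit{next}(p,a),&\cl_a<x_c<\beta_b .
\end{array}
\]
Let $\pi$ be the disjunction of the $d_\kappa$ for all correct $\kappa$. Let $\iota$ be the disjunction for those correct $\kappa$ that contain $\st_{p_0}$ and have both head markers between $\op_*$ and $\cl_*$. Finally, put
\[
t:=s(3,z\wedge\pi,\{3\}),\qquad v:=s(3,z\wedge\pi,\{1,2\}),\qquad
\psi:=K_3(\iota\to C_{\{1,2\}}\neg\st_{p_f}).
\]
Once $z\wedge\pi$ is true it stays true. So $v$ may be sent after $t$, and every legal history containing $v$ satisfies $\pi$.

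\emph{From a refutation to a computation.} Let $u$ be a legal history containing $v$. Its emails with the messages $m_a$ spell a word. Merging each maximal block of equal letters gives a reduced word $w=w_1w_2\cdots$. The \emph{position} of a memo is the index of the block containing the first letter sent after the first occurrence of this memo, or $|w|+1$ if there is no such letter. The state $p'$ and the positions of $x_1,x_2$ form a configuration $\mathit{conf}(u)$ on $w$. The view of 2 determines $w$ and $\mathit{conf}(u)$.

The view of 1 determines $w$, the triple $p,a,b$, and the positions $i$ of $\op_a$ and $j$ of $\op_*$. No letter is sent between $\op_*$ and $\cl_*$, so $x_{3-c}$ has the position $j$. Between $\op_a$ and $\cl_a$ only the letter $a$ is sent, and between $\op_b$ and $\cl_b$ only $b$. The atoms $\beta_a$ and $\beta_b$ show that each is sent there at least once. Hence $w_i=a$ and $w_{i+1}=b$, and the position of $x_c$ is $i$ in the source case and $i+1$ in the target case. Thus the view of 1 determines a move of the automaton on $w$, and $\mathit{conf}(u)$ is one of its two ends.

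Suppose that $\psi$ is false at a legal history containing $v$. Then a $\sim_{\{1,2\}}$-path leads from a history satisfying $\iota$ to one satisfying $\st_{p_f}$, and all histories on it contain $v$. Along the path $w$ is constant, and consecutive configurations are equal or are joined by a move in one of the two directions. The automaton is deterministic and stops in $p_f$. So the set of configurations from which it reaches $p_f$ is closed under moves in both directions. It therefore reaches $p_f$ from the first configuration, which has the state $p_0$ and both heads at the same position. So it accepts a suffix of $w$, which is a reduced word.

\emph{From a computation to a refutation.} Consider a move on a reduced word $w$ from the state $p$, in which one head advances from $i$ to $i+1$ while the other is at $j\le|w|$. Put $a:=w_i$ and $b:=w_{i+1}$. Let $\sigma$ be either end of the move, and let $p'$ be its state. We form a history as follows. First send $\mv_{p,a,b}$ and $\st_{p'}$. Then for $d=1,\dots,|w|$ send, in this order:
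\begin{itemize}
\item $\op_a$ if $d=i$, and $\op_b\,\cl_a$ if $d=i+1$;
\item $\op_*$ if $d=j$;
\item those of $x_1,x_2$ whose head is at $d$ in $\sigma$, with $x_1$ first;
\item $\cl_*$ if $d=j$;
\item $m_{w_d}$, with a BCC to 3 iff $d\in\{i,i+1\}$;
\item $\cl_b$ if $d=i+1$.
\end{itemize}
Whenever an atom $\xi\in P$ becomes true, insert in a fixed order the memos $o_{\xi,\eta}$ for all $\eta\in P$ that are still false. End with $z\,t\,v$.

The chronology is correct and all preconditions hold, so this history is legal. For a fixed $w$, the view of 1 depends only on the move, and the view of 2 only on $\sigma$. Hence an accepting computation on $w$ yields a path, alternating between $\sim_1$ and $\sim_2$, from the history $u_w$ built for the source of the first move to a history satisfying $\st_{p_f}$. Also $u_w\models\iota$.

Put $h:=u_{a_0b_0}$, which is computable from the automaton. If $w$ begins with $a_0b_0$, then $u_w\sim_3h$, because the two histories have the same chronology and the same blind copies. We conclude that $h\not\models\psi$ iff the automaton accepts a reduced word.
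\end{proof}

\section{Conclusions and future work}

When emails carry epistemic formulas, the choice between sets and sequences decides whether honest communication has a semantics. With sets it has none. With sequences it has exactly one, in which nested knowledge can be computed. Whether positive queries about common knowledge can be computed as well then depends on BCC.

Our methods leave the following questions open.
\begin{itemize}
\item Does the Main Theorem hold when agents have no outside sources, so that memos too must be known to their authors? Lemma~\ref{lem:repair} uses memos to give an agent facts that no other agent may be in a position to tell him.
\item Does it hold when the contents use common knowledge? The witnesses are then paths of unbounded length, and our bound on the size of the trees is lost.
\item Is truth decidable without BCC for all queries in $\LC$, and with BCC if each message may be sent only once? Theorem~\ref{thm:bcc}$(ii)$ uses repetitions in an essential way.
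\item What is the complexity of the problems in the Main Theorem? We made no attempt to optimize the bounds in Lemma~\ref{lem:replay}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BDF22}
P.~Balbiani, H.~van Ditmarsch, and S.~Fern\'andez Gonz\'alez.
Asynchronous announcements.
\emph{ACM Transactions on Computational Logic}, 23(2), 2022.

\bibitem{BDL25}
P.~Balbiani, H.~van Ditmarsch, and C.~Lerouvillois.
Axiomatisation for an asynchronous epistemic logic with sending and receiving messages.
arXiv:2510.02890, 2025.

\bibitem{BMS98}
A.~Baltag, L.~S. Moss, and S.~Solecki.
The logic of public announcements, common knowledge, and private suspicions.
In \emph{Proceedings of TARK VII}, pages 43--56, 1998.

\bibitem{FHMV97}
R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi.
Knowledge-based programs.
\emph{Distributed Computing}, 10(4):199--225, 1997.

\bibitem{FHV92}
R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi.
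What can machines know? On the properties of knowledge in distributed systems.
\emph{Journal of the ACM}, 39(2):328--376, 1992.

\bibitem{HHR04}
H.~W. de Haan, W.~H. Hesselink, and G.~R. Renardel de Lavalette.
Knowledge-based asynchronous programming.
\emph{Fundamenta Informaticae}, 63, 2004.

\bibitem{Hal13}
J.~Hales.
Arbitrary action model logic and action model synthesis.
In \emph{Proceedings of LICS 2013}, pages 253--262, 2013.

\bibitem{KMR23}
A.~Knapp, H.~M\"uhlberger, and B.~Reus.
Interpreting knowledge-based programs.
arXiv:2301.10807, 2023.

\bibitem{KMS19}
S.~Knight, B.~Maubert, and F.~Schwarzentruber.
Reasoning about knowledge and messages in asynchronous multi-agent systems.
\emph{Mathematical Structures in Computer Science}, 29(1):127--168, 2019.

\bibitem{Kri75}
S.~Kripke.
Outline of a theory of truth.
\emph{Journal of Philosophy}, 72(19):690--716, 1975.

\bibitem{Mey98}
R.~van der Meyden.
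Common knowledge and update in finite environments.
\emph{Information and Computation}, 140(2):115--157, 1998.

\bibitem{Ros66}
A.~L. Rosenberg.
On multi-head finite automata.
\emph{IBM Journal of Research and Development}, 10(5):388--394, 1966.

\bibitem{SA13}
F.~Sietsma and K.~R. Apt.
Common knowledge in email exchanges.
\emph{ACM Transactions on Computational Logic}, 14(3), Article 23, 2013. arXiv:1109.3322.

\end{thebibliography}

\end{document}
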